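# THE DISTANCE IN LAW BETWEEN A SPLINE ESTIMATE AND ITS EQUIVALENT KERNEL ESTIMATE

Claude

*Autonomous unpublished manuscript*

Messer (1991) compared the bias and covariance functions of a cubic smoothing spline with those of its equivalent kernel estimate. We compare the joint laws of all the fitted values, for splines of any order $m$. The errors are i.i.d., with a finite fourth moment and finite Fisher information for location and scale. For every design, we determine the Hellinger distance between the two laws up to constant factors. For quasi-uniform designs and weights, and bandwidths with $b\to0$ and $nb\to\infty$, we give a necessary and sufficient condition for the distance to vanish for every regression function in $H^m$. For equally spaced data and normal errors, we find the total variation distance up to $o(1)$. In the equally spaced cubic case with equal or trapezoidal weights, it vanishes if and only if $n^7\lambda^2\to\infty$ and the regression function is zero at both endpoints. With Sard's quadrature weights, the first condition alone is necessary and sufficient.

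*Key words and phrases.* Smoothing spline, equivalent kernel, total variation, boundary behavior, best quadrature.

## 1. Introduction

Suppose that $y_i=f(x_i)+\varepsilon_i$ is observed at points $0\le x_0<\dots<x_n\le1$, with i.i.d. errors of mean 0 and variance $\sigma^2$. Given weights $w_i>0$ and an integer $1\le m\le n$, the spline estimate $\hat f$ minimizes

$$\sum_{i=0}^n w_i\big(y_i-g(x_i)\big)^2+\lambda\int_0^1 g^{(m)}(x)^2\,dx. \tag{1.1}$$

The cubic spline is the case $m=2$. Let $\rho$ be a design density, bounded and bounded away from 0. The equivalent kernel is the Green's function $G(x,t)$ of the problem

$$(-1)^m\lambda g^{(2m)}+\rho g=v,\qquad g^{(j)}(0)=g^{(j)}(1)=0\quad(m\le j<2m). \tag{1.2}$$

It has bandwidth $b=\lambda^{1/(2m)}$, and it defines the kernel estimate

$$\tilde f(x)=\sum_{i=0}^n w_iG(x,x_i)y_i. \tag{1.3}$$

Approximations of this kind were studied by Cox (1984) and Silverman (1984). Messer (1991) made a finer comparison for the equally spaced cubic spline, using the Fourier analysis of Rice and Rosenblatt (1983). Under the condition $n\lambda\to\infty$, her Theorems 3.2 and 3.3 match the bias and covariance functions of the two estimates, apart from a correction involving a function $D_n$ of $L^2$ norm $O(n^{-1/2})$. She noted that the estimates may differ in their higher order boundary behavior, possibly as an artifact of the way the endpoints were treated.

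Later work has widened the setting. Messer and Goldstein (1993) gave explicit kernels of all orders. Nychka (1995) obtained exponentially decaying bounds for the spline weights, and Abramovich and Grinshtein (1999) treated more general penalties. For random designs, Eggermont and LaRiccia (2006a, b) bounded the difference between the stochastic parts of $\hat f$ and $\tilde f$ in the uniform norm, and Shang and Cheng (2013) proved a Bahadur representation in penalized likelihood models. Schwarz and Krivobokova (2016) computed the weights of periodic splines exactly.

These results control moments, weights or a norm of the difference. They allow one to pass from $\tilde f$ to $\hat f$ for sufficiently continuous functionals. We ask when one may do so for *every* statistic of the fitted values. This is measured by the total variation distance $d_{TV}$ between the laws of $(\hat f(x_i))_{i=0}^n$ and $(\tilde f(x_i))_{i=0}^n$. We know of no earlier result on this distance.

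For equally spaced data, $m=2$, trapezoidal weights, normal errors and $f\in H^2[0,1]$, we show that as $b\to0$ and $nb\to\infty$,

$$d_{TV}=2\Phi(\delta_n/2)-1+o(1),$$

where $\Phi$ is the standard normal distribution function and

$$\delta_n^2=\frac1{n^7\lambda^2}\left\{\frac{2}{840^2}\Big(1+\frac{140}{3\sqrt3}\Big)+\frac{\int_0^1f^2}{720^2\sigma^2}\right\}+\frac{5-2\sqrt3}{24}\,\frac{f(0)^2+f(1)^2}{\sigma^2}. \tag{1.4}$$

The first term vanishes exactly when $n^{7/8}b\to\infty$, whereas $n\lambda\to\infty$ means $n^{1/4}b\to\infty$. The second term shows that a boundary difference survives in the limit. It also occurs with equal weights, and it disappears if both estimates use the best quadrature weights of Sard (1949).

We also treat unequal spacing and nonnormal errors. Theorem 3.2 gives the order of the Hellinger distance for every design. Theorem 3.3 turns this into an explicit criterion for quasi-uniform designs and weights, and shows that $n^{4m-1}\lambda^2\to\infty$ is necessary for all of them. The proofs rest on an exact identity: at the design points, the kernel estimate is the spline estimate computed from perturbed data, and the perturbation is a local quadrature error.

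Section 2 derives this identity. The theorems are stated in Section 3 and proved in Section 4. Section 5 discusses their scope.

## 2. The two estimators

Write $H^k$ for the $L^2$ Sobolev space of order $k$ on $[0,1]$. Put $d\mu=\rho\,dt$ and $\mu_n=\sum w_i\delta_{x_i}$. On $H^m$ define the inner product

$$Q(u,v)=\int uv\,d\mu+\lambda\int_0^1u^{(m)}v^{(m)}\,dt,$$

and define $Q_n$ in the same way with $\mu_n$ in place of $\mu$. We write $Q(u)=Q(u,u)$. The reproducing kernel of $Q$ is $G$. Let $G_n$ be that of $Q_n$. The estimates are characterized by

$$Q_n(\hat f,\phi)=\sum_iw_iy_i\phi(x_i)=Q(\tilde f,\phi),\qquad\phi\in H^m. \tag{2.1}$$

Their vectors of fitted values are therefore $Sy$ and $Ky$, where $S_{ij}=G_n(x_i,x_j)w_j$ and $K_{ij}=G(x_i,x_j)w_j$. With $W=\operatorname{diag}(w_i)$, both $WS$ and $WK$ are symmetric and positive definite.

Let $L_i$ be the natural spline of degree $2m-1$, with knots at the design points, for which $L_i(x_j)=\delta_{ij}$. Then $Jv=\sum v_iL_i$ is the natural spline interpolant of a vector $v$. We use the classical orthogonality relation [de Boor (1963), Schoenberg (1964)]

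$$\int_0^1(Jv)^{(m)}\phi^{(m)}\,dt=0\quad\text{if }\phi\in H^m\text{ vanishes on the design.} \tag{2.2}$$

Define

$$q_i=\int L_i\,d\mu,\qquad D_ig=g(x_i)-\frac1{w_i}\int gL_i\,d\mu,\qquad r_i=D_i1=1-\frac{q_i}{w_i}.$$

The $q_i$ are the weights of the quadrature rule that is exact for natural splines. For $\rho\equiv1$ this is Sard's best rule [Schoenberg (1964)]. Let $Dg=(D_ig)_{i=0}^n$, and let $A$ be the matrix with entries $A_{ij}=w_jD_iG(\cdot,x_j)$, so that $Ay=D\tilde f$. We claim that

$$K=ST,\qquad\text{where }T=I+A. \tag{2.3}$$

To see this, let $s=JKy$. Since $s-\tilde f$ vanishes on the design, (2.2) and (2.1) give

$$Q_n(s,L_i)=w_i\tilde f(x_i)+\lambda\int_0^1\tilde f^{(m)}L_i^{(m)}\,dt=w_i(y_i+D_i\tilde f).$$

Also $Q_n(s,\phi)=0$ whenever $\phi$ vanishes on the design. Hence $s$ is the spline estimate for the data $y+Ay$, which proves (2.3).

REMARK 1. Each estimate is determined by its fitted values. As random curves, however, the two always have mutually singular laws when the errors have a density. Indeed, $\tilde f$ solves the homogeneous equation in (1.2) between design points, so it is not a spline of degree $2m-1$ unless $y=0$. This is why we compare the fitted values.

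## 3. Assumptions and results

We write $h=1/n$, $N=nb$ and $i^*=\min(i,n-i)$. For functions, $\|g\|$ is the $L^2[0,1]$ norm and

$$\|g\|_{k,b}^2=\|g\|^2+b^{2k}\|g^{(k)}\|^2.$$

For vectors, $|v|$ is the Euclidean norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The Hellinger distance $d_H$ is the $L^2$ distance between the square roots of the densities of $Sy$ and $Ky$, so that $d_H^2/2\le d_{TV}\le d_H$.

Each theorem says which of the following assumptions it uses.

ASSUMPTION 1. The function $f$ is fixed and belongs to $H^m$.

ASSUMPTION 2. We have $\varepsilon_i=\sigma Z_i$ with $\sigma>0$ fixed. The $Z_i$ are i.i.d. with mean 0, variance 1 and a finite fourth moment. They have a fixed density $p$ such that $\sqrt p$ is locally absolutely continuous and $\int(1+z^2)\{(\sqrt p)'(z)\}^2dz<\infty$.

ASSUMPTION 3. We have $x_0=0$ and $x_n=1$. For a fixed $\Lambda$, the numbers $n(x_{i+1}-x_i)$, $nw_i$ and $\rho(t)$ all lie in $[1/\Lambda,\Lambda]$.

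ASSUMPTION 4. We have $x_i=i/n$, $\rho\equiv1$ and $|nw_i-1|\le\Lambda e^{-i^*/\Lambda}$.

ASSUMPTION 5. As $n\to\infty$, $b\to0$ and $N\to\infty$.

Assumption 4 allows equal weights $w_i=h$. It also allows trapezoidal weights, for which $w_0=w_n=h/2$ and $w_i=h$ otherwise.

We begin with the comparison of moments. Its proof is a perturbation argument of the kind used by Cox (1984) and by Eggermont and LaRiccia (2006b). We include it as a point of reference for the results on laws.

THEOREM 3.1. *Let $m\ge2$, $x_i=i/n$, $\rho\equiv1$, $1/n\le b\le1$ and $f\in H^{2m}$, and use trapezoidal weights. Put $\tilde B(x)=\int_0^1G(x,t)f(t)\,dt-f(x)$. Then, with $C$ depending only on $m$,*

$$\sup_x|E\hat f(x)-f(x)-\tilde B(x)|\le Cn^{-2}b^{m-2}\|f\|_{2m,1},$$

$$\sup_{s,t}\big|\operatorname{cov}(\hat f(s),\hat f(t))-\operatorname{cov}(\tilde f(s),\tilde f(t))\big|\le C\sigma^2N^{-3}.$$

REMARK 2. If $m=2$ and $n\lambda\to\infty$, these errors are $o(1/n)$ times the orders $\lambda$ and $1/N$ of the interior bias and the variance. No correction term is needed. The criterion displayed in Messer (1991) has trapezoidal weights, although the Fourier analysis there also pools $y_0$ with $y_n$. We do not pool them.

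The next theorem holds for each finite $n$ and places no restriction on the design.

THEOREM 3.2. *Suppose that Assumption 2 holds, and put*

$$\Delta^2=\frac1{\sigma^2}\sum_{i=0}^nE\Big\{\tilde f(x_i)-\frac1{w_i}\int\tilde fL_i\,d\mu\Big\}^2.$$

*There are positive constants $c,C$, depending only on $p$, such that*

$$c\min(1,\Delta)\le d_H\le C\min(1,\Delta)$$

*for all designs and weights and all $m$, $\lambda$, $\rho$ and $f$.*

For quasi-uniform designs, the Green's function can be eliminated from this criterion. Let $r_{ik}$ be the value of $D_i$ at the polynomial $((t-x_i)/h)^k$, so that $r_{i0}=r_i$. These numbers do not depend on $\lambda$. Put

$$U_n=nN^{-4m}+\sum_{i=0}^nr_i^2+\sum_{i=0}^n\sum_{k=1}^{2m-1}r_{ik}^2N^{-2k-1}.$$

THEOREM 3.3. *Under Assumptions 2, 3 and 5, the following are equivalent:*

(i) *$d_{TV}\to0$ for every $f\in H^m$;*

(ii) *$d_{TV}\to0$ for $f\equiv1$;*

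(iii) *$U_n\to0$.*

*Moreover, for large $n$ and every $f\in H^m$,*

$$c\min\big(1,\sqrt n\,N^{-2m}\big)\le d_H\le C\big(1+\|f\|_{m,1}/\sigma\big)(U_n+1/n)^{1/2}, \tag{3.1}$$

*where $c,C>0$ depend only on $m$, $\Lambda$ and $p$.*

REMARK 3. Since $nN^{-4m}=n^{1-4m}\lambda^{-2}$, the condition $n^{4m-1}\lambda^2\to\infty$ is necessary for $d_{TV}\to0$, whatever $f$ may be. The $r_{ik}$ are bounded, as we show in Section 4, so the double sum in $U_n$ is $O(n^{-2}b^{-3})$. Thus if $n^2b^3\to\infty$, condition (iii) reduces to $n^2\sum(w_i-q_i)^2\to0$.

For equally spaced data we can identify the limit. Let $P_k(\theta)=\sum_{s\in\mathbb Z}(\theta+2\pi s)^{-k}$, and define the positive constants

$$\beta_m=\sum_{s\ne0}(2\pi s)^{-2m},\qquad\Gamma_m=\frac1{2\pi}\int_{-\pi}^{\pi}\Big\{P_{2m}(\theta)-\frac{P_{4m}(\theta)}{P_{2m}(\theta)}\Big\}^2d\theta.$$

THEOREM 3.4. *Suppose that Assumptions 1–5 hold, and put*

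$$\delta_n^2=\frac1{n^{4m-1}\lambda^2}\Big(2\Gamma_m+\frac{\beta_m^2\|f\|^2}{\sigma^2}\Big)+\frac1{\sigma^2}\sum_{i=0}^nr_i^2f(x_i)^2.$$

(a) *We have $d_{TV}\to0$ if and only if $\delta_n\to0$.*

(b) *If the errors are normal, then $d_{TV}=2\Phi(\delta_n/2)-1+o(1)$.*

COROLLARY 3.5. *Let $m=2$, $x_i=i/n$ and $\rho\equiv1$, and suppose that Assumptions 1, 2 and 5 hold. Theorem 3.4 applies to equal weights, to trapezoidal weights and to the weights $q_i$. The constants are*

$$\beta_2=\frac1{720},\qquad\Gamma_2=\frac1{840^2}\Big(1+\frac{140}{3\sqrt3}\Big),$$

*and $\sum r_i^2f(x_i)^2\to\kappa\{f(0)^2+f(1)^2\}$, where, respectively,*

$$\kappa=\frac{11-\sqrt3}{24},\qquad\kappa=\frac{5-2\sqrt3}{24},\qquad\kappa=0.$$

*In the first two cases, $d_{TV}\to0$ if and only if $n^7\lambda^2\to\infty$ and $f(0)=f(1)=0$. In the third, $d_{TV}\to0$ if and only if $n^7\lambda^2\to\infty$.*

REMARK 4. Under the assumptions of Theorem 3.4, the proof gives $\|A\|=O(N^{-1/2})$. By (2.3),

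$$\operatorname{var}(v'Ky)/\operatorname{var}(v'Sy)=1+O(N^{-1/2})$$

uniformly over $v\ne0$. Thus the variances of all linear contrasts agree asymptotically as soon as $nb\to\infty$. This includes bandwidths for which, with normal errors, $d_{TV}\to1$.

REMARK 5. If $b\log n\to0$, part (b) remains true when $G$ in (1.3) is changed by an amount that is uniformly $O(e^{-c/b})$. This is the accuracy reported for the explicit kernel in Messer [(1991), (2.9)].

## 4. Proofs of theorems

Positive constants $c,C$ may change from line to line. We write $\mathbf f=(f(x_i))_{i=0}^n$ and $|g|_n^2=\sum g(x_i)^2$.

Sobolev's inequality on intervals of length comparable to $b\le1$ gives

$$b^j\|g^{(j)}\|+b^{j+1/2}\|g^{(j)}\|_\infty\le C\|g\|_{k,b},\qquad0\le j<k. \tag{4.1}$$

Under Assumption 3, let $I$ be a union of $m$ consecutive design intervals. Subtract from $g$ its Taylor polynomial of degree $m-1$, and apply Lagrange's formula to that polynomial. This gives

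$$h^j\sup_I|g^{(j)}|\le C\Big(\max_{x_i\in I}|g(x_i)|+h^{m-1/2}\|g^{(m)}\|_{L^2(I)}\Big),\qquad0\le j<m. \tag{4.2}$$

From (4.2), and from Sobolev's inequality on each design interval,

$$\|g\|^2\le C\big(h|g|_n^2+h^{2m}\|g^{(m)}\|^2\big),\qquad h|g|_n^2\le C\big(\|g\|^2+h^{2m}\|g^{(m)}\|^2\big). \tag{4.3}$$

In particular, $Q(g)$, $Q_n(g)$ and $\|g\|_{m,b}^2$ are uniformly comparable when $N\ge1$.

PROOF OF THEOREM 3.1. The error bound for the trapezoidal rule and (4.1) give

$$\Big|\int u\phi\,d(\mu_n-\mu)\Big|\le\frac{h^2}8\int_0^1|(u\phi)''|\,dt\le CN^{-2}\|u\|_{m,b}\|\phi\|_{m,b}. \tag{4.4}$$

We have $Q(\tilde B,\phi)=-\lambda\int f^{(m)}\phi^{(m)}$. Integrate by parts $m$ times, bound the boundary terms by (4.1), and take $\phi=\tilde B$. This yields $\|\tilde B\|_{m,b}\le Cb^{m+1/2}\|f\|_{2m,1}$.

By (2.1), the function $u=E\hat f-f-\tilde B$ satisfies

$$Q_n(u,\phi)=-\int\tilde B\phi\,d(\mu_n-\mu).$$

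Taking $\phi=u$ and using (4.4), we get $\|u\|_{m,b}\le CN^{-2}\|\tilde B\|_{m,b}$. The first assertion follows from (4.1).

By (4.1), both $G(s,\cdot)$ and $G_n(s,\cdot)$ have $\|\cdot\|_{m,b}$ norm at most $Cb^{-1/2}$. Their difference satisfies

$$Q_n\big(G_n(s,\cdot)-G(s,\cdot),\phi\big)=-\int G(s,\cdot)\phi\,d(\mu_n-\mu),$$

so its norm is at most $CN^{-2}b^{-1/2}$. The covariance of $\hat f$ is $\sigma^2\sum w_i^2G_n(s,x_i)G_n(t,x_i)$, and that of $\tilde f$ is the same sum with $G$. By the Cauchy–Schwarz inequality and (4.3), they differ by at most $C\sigma^2hN^{-2}b^{-1}$. □

PROOF OF THEOREM 3.2. Put $a=A\mathbf f/\sigma$, so that $\Delta^2=\|A\|_F^2+|a|^2$. By (2.3), the bijection $v\mapsto(S^{-1}v-\mathbf f)/\sigma$ sends $Sy$ to $Z$ and $Ky$ to $X=TZ+a$. It therefore suffices to compare $Z$ with $X$.

For normal laws, bounds in terms of a Frobenius norm are known [Barsov and Ul'yanov (1987), Devroye, Mehrabian and Reddad (2018)]. We use two standard ways of estimating a Hellinger distance, through Fisher information and through moments [see Ibragimov and Has'minskii (1981)].

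For the upper bound we may assume $\Delta\le1/2$. For $0\le t\le1$, put $T_t=I+tA$, $A_t=T_t^{-1}A$ and $a_t=T_t^{-1}a$. Given a smooth function $\phi$ of compact support on $\mathbb R^{n+1}$, let

$$\phi_t(x)=(\det T_t)^{-1/2}\phi\big(T_t^{-1}(x-ta)\big).$$

Differentiation in $t$ and a change of variables give

$$\|\phi_1-\phi_0\|_{L^2}\le\sup_t\big\|(A_tz+a_t)'\nabla\phi+\tfrac12(\operatorname{tr}A_t)\phi\big\|_{L^2}.$$

By truncation and mollification, this extends to all $\phi\in L^2$ with $(1+|z|)\nabla\phi\in L^2$. Take $\phi(z)=\prod\sqrt{p(z_i)}$, so that the left side is $d_H$.

Let $\psi_i=(\sqrt p)'(Z_i)/\sqrt p(Z_i)$. Then $E\psi_i=0$ and $EZ_i\psi_i=-1/2$. The squared norm on the right is the second moment of

$$\sum_i(A_t)_{ii}\big(Z_i\psi_i+\tfrac12\big)+\sum_i(a_t)_i\psi_i+\sum_{i\ne j}(A_t)_{ij}\psi_iZ_j.$$

Each of the first two sums has independent centered terms. In the third, two terms are orthogonal unless they involve the same unordered pair of indices. The second moment is thus at most $C(\|A_t\|_F^2+|a_t|^2)\le4C\Delta^2$.

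For the lower bound, we may assume $d_H\le c_0$ for a small constant $c_0\le1/2$. Let $u$ be a polynomial of degree at most 2, and let $d=|Eu(X)-Eu(Z)|$. Centering $u$ at $Eu(Z)$ and applying the Cauchy–Schwarz inequality gives

$$d^2\le2d_H^2\{\operatorname{var}u(Z)+\operatorname{var}u(X)+d^2\}.$$

Hence

$$d\le2d_H\{\operatorname{var}u(Z)+\operatorname{var}u(X)\}^{1/2}. \tag{4.5}$$

For symmetric $M$ we have $\operatorname{var}(Z'MZ)\le C\|M\|_F^2$. Applying (4.5) to $u(z)=z'Mz$, we obtain

$$\big|\operatorname{tr}M(TT'-I)+a'Ma\big|\le Cd_H\big(\|M\|_F+\|T'MT\|_F+|T'Ma|\big). \tag{4.6}$$

First take $M=vv'$, where $|v|=1$ and $|T'v|=\|T\|$. Then

$$\|T\|^2+(v'a)^2-1\le Cd_H\big(1+\|T\|^2+(v'a)^2\big),$$

so $\|T\|\le2$ if $c_0$ is small. Next, (4.5) with $u(z)=a'z$ gives $|a|\le Cd_H$. Then (4.6) with $M=TT'-I$ gives $\|TT'-I\|_F\le Cd_H$. After decreasing $c_0$, we also have $\|T^{-1}\|\le2$.

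To pass from $TT'-I$ to $A$, we use $T=(WS)^{-1}(WK)$ and a device familiar from the inequality of Araki and Yamagami (1981). Let $u$ and $v$ be eigenvectors of $WS$ and $WK$, respectively. Let $t>0$ be the eigenvalue of $v$ divided by that of $u$. Then

$$u'Tv=t\,u'v,\qquad u'(T')^{-1}v=t^{-1}u'v.$$

Since $|t-1|\le|t-t^{-1}|$, summing squares over two orthonormal eigenbases yields

$$\|A\|_F\le\|T-(T')^{-1}\|_F\le\|TT'-I\|_F\|T^{-1}\|\le Cd_H.$$

Thus $\Delta\le Cd_H$. □

From now on Assumptions 3 and 5 are in force and $n$ is large. We use the following facts from Schoenberg (1973). The function $L$ with Fourier transform $\hat L(\xi)=\xi^{-2m}/P_{2m}(\xi)$ is an even spline of degree $2m-1$ with simple knots at the integers. It satisfies $L(j)=\delta_{j0}$ and $\int L=1$. It decays exponentially, as do its derivatives up to order $2m-1$.

The decay in the next proposition is classical. We prove it by Matveev's cutoff argument, as used by Hangelbroek, Narcowich and Ward (2010).

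PROPOSITION 4.1. *Extend $L_i$ by zero outside $[0,1]$. Then $|L_i(t)|\le Ce^{-c|t-x_i|/h}$. Under Assumption 4, moreover,*

$$|w_i^{-1}L_i(t)-nL(nt-i)|\le Cne^{-ci^*}e^{-c|nt-i|},\qquad t\in\mathbb R. \tag{4.7}$$

PROOF. By (2.2), $L_i$ minimizes $\|g^{(m)}\|$ among functions with its values on the design. Comparison with a bump of width $h/\Lambda$ gives $\|L_i^{(m)}\|^2\le Ch^{1-2m}$.

Let $e_j=\int_{x_j}^1(L_i^{(m)})^2$. For $i<j\le n-m$, choose a smooth $\chi$ that equals 0 on $[0,x_j]$ and 1 on $[x_{j+m},1]$, with $|\chi^{(k)}|\le Ch^{-k}$ for $k\le m$. The function $\chi L_i$ vanishes on the design. So (2.2), Leibniz's rule and (4.2) give

$$e_{j+m}\le C(e_j-e_{j+m}).$$

Hence $e_j\le Ch^{1-2m}e^{-c(j-i)}$. The same argument applies to the left of $x_i$, and (4.2) gives the first assertion.

Now put $\ell(t)=L(nt-i)$ and $z=L_i-\ell$. Choose a new cutoff $\chi$, with the same derivative bounds, that vanishes near 0 and 1 and equals 1 on $[x_m,x_{n-m}]$. The function $z$ vanishes on the design, and $\ell^{(2m)}$ is a sum of point masses on the grid. Hence $\int_0^1(\chi z)^{(m)}\ell^{(m)}=0$. By (2.2) and (4.2),

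$$\|z^{(m)}\|^2=-\int_0^1\big((1-\chi)z\big)^{(m)}\ell^{(m)}\le C\|z^{(m)}\|h^{1/2-m}e^{-ci^*}.$$

Using (4.2) again, we get $|z|\le Ce^{-ci^*}$ on $[0,1]$. The same bound holds outside $[0,1]$ by the decay of $L$. We also have $|z(t)|\le Ce^{-c|nt-i|}$. The geometric mean of the two bounds, together with the condition on $w_i$, gives (4.7). □

It follows that $|r_{ik}|\le C$ for $k<2m$, and that $\|Jv\|\le Ch^{1/2}|v|$. For $\phi\in H^k$ and $1\le k\le2m$, Taylor's formula gives

$$\Big|D_i\phi-\sum_{j<k}r_{ij}\frac{h^j\phi^{(j)}(x_i)}{j!}\Big|\le Ch^{k-1}\int_0^1e^{-c|t-x_i|/h}|\phi^{(k)}(t)|\,dt\le Ch^{k-1/2}\|\phi^{(k)}\|. \tag{4.8}$$

We next estimate the rows of $A$. Put $\nu_i^2=\sum_{k=0}^{2m-1}r_{ik}^2N^{-2k-1}$.

PROPOSITION 4.2. *For every $i$, we have $\sum_jA_{ij}^2\le C(\nu_i^2+N^{-4m})$. If $b\le x_i\le1-b$, then also $\nu_i^2\le C(\sum_jA_{ij}^2+N^{-4m})$.*

PROOF. Let $g_i\in H^m$ represent $D_i$, in the sense that $Q(g_i,\phi)=D_i\phi$ for all $\phi\in H^m$. Then $A_{ij}=w_jg_i(x_j)$, so $\sum_jA_{ij}^2$ is comparable to $h^2|g_i|_n^2$. By (4.8) and (4.1),

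$$h(D_i\phi)^2\le C(\nu_i^2+N^{-2k})\|\phi\|_{k,b}^2,\qquad k=m,\,2m. \tag{4.9}$$

Taking $k=m$ and $\phi=g_i$ gives $hQ(g_i)\le C(\nu_i^2+N^{-2m})$. Therefore

$$h^{2m+1}\|g_i^{(m)}\|^2\le C(N^{-2m}\nu_i^2+N^{-4m}). \tag{4.10}$$

Let $\mathcal D$ consist of the functions in $H^{2m}$ that satisfy the boundary conditions in (1.2). The operator $\mathcal L\phi=(-1)^m\lambda\phi^{(2m)}+\rho\phi$ maps $\mathcal D$ onto $L^2$. From $Q(\phi)=\int\phi\,\mathcal L\phi$ we get $\|\phi\|\le\Lambda\|\mathcal L\phi\|$, so $\|\mathcal L\phi\|$ is comparable to $\|\phi\|_{2m,b}$ on $\mathcal D$. Since $D_i\phi=\int g_i\,\mathcal L\phi$, the norm $\|g_i\|$ is comparable to

$$\sup_{0\ne\phi\in\mathcal D}|D_i\phi|/\|\phi\|_{2m,b}.$$

Thus (4.9) gives $h\|g_i\|^2\le C(\nu_i^2+N^{-4m})$. With (4.3) and (4.10), this proves the first assertion.

For the second, fix a smooth $\chi$ supported in $(-1,1)$ and equal to 1 near 0. For $k<2m$ take

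$$\phi(t)=\Big(\frac{t-x_i}b\Big)^k\chi\Big(\frac{t-x_i}b\Big).$$

Then $\phi\in\mathcal D$ and $\|\phi\|_{2m,b}^2\le Cb$. By (4.8), $D_i\phi=r_{ik}N^{-k}+O(N^{1/2-2m})$. Summing over $k$, we find $\nu_i^2\le C(h\|g_i\|^2+N^{-4m})$. Now apply (4.3) and (4.10), and absorb the term $CN^{-2m}\nu_i^2$ into the left side. □

PROPOSITION 4.3. *We have*

$$\|K^{-1}\|\le CN^{2m},\qquad\|AK^{-1}-DJ\|\le CN^{-2m},\qquad\|A\|_F\ge c\sqrt n\,N^{-2m}.$$

PROOF. Given $v$, let $g$ be the kernel estimate for the data $K^{-1}v$. Then $g$ interpolates $v$, and $Dg=AK^{-1}v$. By (2.1), $g$ is $Q$-orthogonal to the functions that vanish on the design, so it minimizes $Q$ among interpolants of $v$. Comparison with a sum of disjoint bumps gives

$$v'WK^{-1}v=Q(g)\le ChN^{2m}|v|^2.$$

Since $WK^{-1}$ is symmetric and positive definite, the first bound follows.

Let $z=g-Jv$, which vanishes on the design. By (2.2), $Q(z)=-\int z\,Jv\,d\mu$. By (4.3), $\|z\|^2\le CN^{-2m}Q(z)$. Hence

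$$\|z\|\le CN^{-2m}\|Jv\|\le CN^{-2m}h^{1/2}|v|.$$

Duality and the bound on $J$ give $|Dz|\le Ch^{-1/2}\|z\|$. This proves the second bound.

For the third, let $B_j$ be the normalized B-spline of degree $2m-1$ with knots $x_j,\dots,x_{j+2m}$. It is a natural spline with values in $[0,1]$. The supports of $B_j$ and $B_{j+2m-1}$ overlap in a single design interval, so their product vanishes at every design point. On that interval, each of the two is a $(2m-1)$th power of the distance to an endpoint, divided by a product of $2m-1$ knot differences. Each is therefore at least $c$ on the middle third.

If $u$ and $v$ are their vectors of values, then $|u|,|v|\le C$ and

$$u'WDJv=\int B_jB_{j+2m-1}\,d(\mu_n-\mu)\le-ch.$$

By the second bound, $u'WAK^{-1}v\le-ch/2$ for large $n$. So the diagonal block of $AK^{-1}$ with indices $j,\dots,j+4m-1$ has Frobenius norm bounded away from 0. There are at least $cn$ disjoint blocks of this kind. Thus

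$$c\sqrt n\le\|AK^{-1}\|_F\le CN^{2m}\|A\|_F.\qquad\square$$

PROOF OF THEOREM 3.3. The lower bound in (3.1) follows from Theorem 3.2 and Proposition 4.3. For the upper bound, we may assume $U_n\le1$. Proposition 4.2 gives $\|A\|_F^2\le CU_n$, and so $\|T\|\le C$.

Let $s=E\hat f=JS\mathbf f$. Comparing $s$ with $f$ in the noiseless version of (1.1), and using (4.3), we get $\|s\|_{m,1}\le C\|f\|_{m,1}$. Since $A$ commutes with $T$ and $T^{-1}=K^{-1}S$, we have $T^{-1}A\mathbf f=AK^{-1}S\mathbf f$. Proposition 4.3 then gives

$$|T^{-1}A\mathbf f-Ds|\le C\sqrt n\,N^{-2m}\|f\|_{m,1}. \tag{4.11}$$

Write $r=(r_i)_{i=0}^n$. The first inequality in (4.8) with $k=1$, together with the Cauchy–Schwarz inequality, yields

$$|Ds|\le|r|\,\|s\|_\infty+Ch^{1/2}\|s'\|.$$

Hence $|A\mathbf f|\le C\|f\|_{m,1}(U_n+1/n)^{1/2}$, and Theorem 3.2 proves (3.1). Thus (iii) implies (i), which implies (ii).

Suppose that (ii) holds. By Theorem 3.2, $\|A\|_F\to0$ and $|A\mathbf 1|\to0$. Proposition 4.3 gives $nN^{-4m}\to0$. For $f\equiv1$ we have $s\equiv1$ and $Ds=r$, so (4.11) gives $|r|\to0$.

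In the double sum in $U_n$, the indices with $b\le x_i\le1-b$ contribute $o(1)$ by Proposition 4.2. There are $O(N)$ other indices, and each contributes $O(N^{-3})$. Hence $U_n\to0$. □

We now add Assumptions 1 and 4, and let constants depend on $f$ and $\sigma$. Let $k$ be the function on $\mathbb R$ with Fourier transform $(1+\xi^{2m})^{-1}$, and put $k_b(t)=b^{-1}k(t/b)$. By the residue theorem, $k$ is Lipschitz and $|k(t)|+|k'(t)|\le Ce^{-c|t|}$ for $t\ne0$. Let $d(t)=\min(t,1-t)$.

The following decomposition is closely related to the kernels of Messer (1991) and Messer and Goldstein (1993). We prove the form that we need.

PROPOSITION 4.4. *We have $G(t,x)=k_b(t-x)+G^\partial(t,x)$, where*

$$|G^\partial(t,x)|+b\,|\partial_tG^\partial(t,x)|\le Cb^{-1}e^{-c\{d(t)+d(x)\}/b}.$$

PROOF. The periodic functions form a subspace of $H^m$ of codimension $m$. By Poisson summation, its reproducing kernel for $Q$ is $\sum_{l\in\mathbb Z}k_b(t-x+l)$. Therefore

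$$G(t,x)=\sum_{l\in\mathbb Z}k_b(t-x+l)+\sum_{j=1}^m\phi_j(t)\phi_j(x),$$

where the $\phi_j$ form a $Q$-orthonormal basis of the orthogonal complement. The terms with $l\ne0$ obey the required bound, because $|t-x+l|\ge d(t)+d(x)+|l|-1$.

Each $\phi_j$ is $Q$-orthogonal to the smooth functions supported in $(0,1)$, so it solves $(-1)^m\lambda\phi^{(2m)}+\phi=0$. Thus

$$\phi_j(t)=b^{-1/2}\{\eta_0(t/b)+\eta_1((1-t)/b)\},$$

where $\eta_0$ and $\eta_1$ lie in the fixed $m$-dimensional space of exponentially decaying solutions of $(-1)^m\eta^{(2m)}+\eta=0$ on $(0,\infty)$. As $b\to0$,

$$1\ge\|\phi_j\|^2=(1+o(1))\int_0^\infty(\eta_0^2+\eta_1^2),$$

uniformly in $\eta_0$ and $\eta_1$. Hence $|\phi_j(t)|+b|\phi_j'(t)|\le Cb^{-1/2}e^{-cd(t)/b}$. □

PROPOSITION 4.5. *There is a symmetric matrix $A^\circ$ such that*

$$\|A-A^\circ\|_F\le CN^{-1/2},\qquad\|A^\circ\|\le CN^{-2m},\qquad\|A^\circ\|_F^2=\Gamma_mnN^{-4m}+o(1+nN^{-4m}).$$

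*Furthermore,*

$$|A\mathbf f|^2=\beta_m^2\|f\|^2nN^{-4m}+\sum_ir_i^2f(x_i)^2+o(1+nN^{-4m}).$$

PROOF. Write $D_ig=r_ig(x_i)+\bar D_ig$, and compare $\bar D_i$ with its analogue on the line:

$$\bar D_ig=\frac1{w_i}\int_0^1L_i(t)\{g(x_i)-g(t)\}\,dt,\qquad D_i^\circ g=n\int_{\mathbb R}L(nt-i)\{g(x_i)-g(t)\}\,dt.$$

By Proposition 4.1, each of these is at most $C\int e^{-c|t-x_i|/h}|g'(t)|\,dt$ in absolute value, the integral being over $[0,1]$ or $\mathbb R$ as appropriate. Their difference satisfies the same bound with an extra factor $e^{-ci^*}$. Integrating (4.7) also gives $|r_i|\le Ce^{-ci^*}$.

For $l\in\mathbb Z$ let $\alpha_l=(k_N-L*k_N)(l)$, and put

$$A^\circ_{ij}=hD_i^\circ k_b(\cdot-x_j)=\alpha_{i-j}.$$

Then $\alpha_l=\alpha_{-l}$ and $|\alpha_l|\le CN^{-2}e^{-c|l|/N}$. We have

$$A_{ij}=r_iK_{ij}+A^\circ_{ij}+R_{ij}, \tag{4.12}$$

where

$$R_{ij}=w_j\bar D_iG^\partial(\cdot,x_j)+(w_j-h)\bar D_ik_b(\cdot-x_j)+h(\bar D_i-D_i^\circ)k_b(\cdot-x_j).$$

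The preceding bounds and Proposition 4.4 give

$$|R_{ij}|\le CN^{-2}\big\{e^{-c(i^*+j^*)/N}+(e^{-cj^*}+e^{-ci^*})e^{-c|i-j|/N}\big\}.$$

Since $|i^*-j^*|\le|i-j|$, this is at most $CN^{-2}e^{-c(i^*+j^*)/N}$ with a smaller $c$. Consequently $\|R\|_F\le C/N$ and $|R\mathbf f|\le CN^{-1/2}$. Proposition 4.4 also gives $\sum_jK_{ij}^2\le C/N$. With (4.12), this proves $\|A-A^\circ\|_F\le CN^{-1/2}$.

By Poisson summation, the Fourier series of the sequence $(\alpha_l)$ is

$$\alpha(\theta)=\sum_{s\in\mathbb Z}\frac{1-\hat L(\theta+2\pi s)}{1+N^{2m}(\theta+2\pi s)^{2m}},\qquad|\theta|\le\pi. \tag{4.13}$$

Here $0\le\hat L\le1$ and $1-\hat L(\theta)\le C\theta^{2m}$. Hence $0\le N^{2m}\alpha(\theta)\le C$, which bounds $\|A^\circ\|$. For fixed $\theta\ne0$,

$$N^{2m}\alpha(\theta)\to P_{2m}(\theta)-P_{4m}(\theta)/P_{2m}(\theta).$$

Parseval's relation and the bound on $\alpha_l$ give

$$\|A^\circ\|_F^2=\sum_l(n+1-|l|)_+\alpha_l^2=\frac{n+1}{2\pi}\int_{-\pi}^\pi\alpha(\theta)^2\,d\theta+O(N^{-2}).$$

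The formula for $\|A^\circ\|_F^2$ follows by dominated convergence.

It remains to evaluate $A\mathbf f$. On $|\theta|\le b^{1/2}/N$, the term $s=0$ in (4.13) is $O(b^mN^{-2m})$. Since $\hat L(2\pi s)=0$ for $s\ne0$, we have $N^{2m}\alpha(\theta)\to\beta_m$ uniformly on this range.

Extend $\mathbf f$ by zero to $\mathbb Z$. As $f$ has bounded variation, the Fourier series of $\mathbf f$ is $O(1/|\theta|)$. Its squared $L^2$ norm outside the range just considered is therefore $O(Nb^{-1/2})=o(n)$. Since $A^\circ\mathbf f$ is a restriction of the convolution $\alpha*\mathbf f$, Parseval's relation gives

$$|A^\circ\mathbf f-\beta_mN^{-2m}\mathbf f|=o(\sqrt n\,N^{-2m}). \tag{4.14}$$

Next, $E\tilde f\to f$ uniformly. Indeed, Assumption 4 implies

$$\Big|\int g\,d(\mu_n-\mu)\Big|\le Ch\Big(\|g\|_\infty+\int_0^1|g'|\Big).$$

Applying this to $g=fG(\cdot,x)$ and using Proposition 4.4, we get $E\tilde f=f+\tilde B+O(1/N)$, with $\tilde B$ defined as in Theorem 3.1. The identity $Q(\tilde B,\phi)=-\lambda\int f^{(m)}\phi^{(m)}$ gives $Q(\tilde B)\le\lambda\|f^{(m)}\|^2$. Hence $\|\tilde B\|_\infty\le Cb^{m-1/2}$ by (4.1).

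By (4.12) and (4.14), the vector $A\mathbf f$ is thus within Euclidean distance $o(1+\sqrt n\,N^{-2m})$ of the vector with entries $(r_i+\beta_mN^{-2m})f(x_i)$. In the squared norm of the latter, the cross term is $O(N^{-2m})$, and $|\mathbf f|^2/n\to\|f\|^2$. This proves the last assertion. □

PROOF OF THEOREM 3.4. Since $\Gamma_m>0$, Proposition 4.5 shows that $\Delta\to0$ if and only if $\delta_n\to0$. Part (a) follows from Theorem 3.2.

For (b), we must compare the normal laws $\mathcal N(0,I)$ and $\mathcal N(a,I+M)$, where $a=A\mathbf f/\sigma$ and $M=A+A'+AA'$. By Proposition 4.5, $\|A\|=O(N^{-1/2})$. Since $\|AA'\|_F\le\|A\|\|A\|_F$, the same proposition gives

$$\|M\|\to0,\qquad\tfrac12\|M\|_F^2+|a|^2=\delta_n^2+o(1+\delta_n^2). \tag{4.15}$$

It suffices to consider subsequences along which $\delta_n\to\delta\in[0,\infty]$. Rotate coordinates so that $M=\operatorname{diag}(s_j)$. The Hellinger affinity of the two laws is

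$$\prod_j\Big(\frac{2\sqrt{1+s_j}}{2+s_j}\Big)^{1/2}\exp\Big\{-\frac{a_j^2}{4(2+s_j)}\Big\}\le\exp\Big\{-c\sum_j(s_j^2+a_j^2)\Big\}.$$

Thus $d_{TV}\to1$ if $\delta=\infty$.

If $\delta<\infty$, write the log likelihood ratio under $\mathcal N(0,I)$ as

$$\ell_n=\sum_j\frac{s_j(Z_j^2-1)+2a_jZ_j}{2(1+s_j)}+\frac12\sum_j\Big\{\frac{s_j-a_j^2}{1+s_j}-\log(1+s_j)\Big\}.$$

By (4.15), the deterministic part tends to $-\delta^2/2$. For real $u,v$,

$$Ee^{\mathrm i\{u(Z_j^2-1)+vZ_j\}}=e^{-\mathrm iu}(1-2\mathrm iu)^{-1/2}\exp\Big\{-\frac{v^2}{2(1-2\mathrm iu)}\Big\}.$$

Since $\max_j|s_j|\to0$, this formula and (4.15) show that the random part converges in law to $\mathcal N(0,\delta^2)$. Hence

$$d_{TV}=E(1-e^{\ell_n})_+\to2\Phi(\delta/2)-1.\qquad\square$$

To justify Remark 5, note that $\|S^{-1}\|=\|TK^{-1}\|\le CN^{2m}$. Changing $G$ by $O(e^{-c/b})$ therefore changes $A=S^{-1}K-I$ in Frobenius norm, and $A\mathbf f$ in Euclidean norm, by $O(n^{2m+1/2}e^{-c/b})$. This is $o(1)$ when $b\log n\to0$, so (4.15) still holds.

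PROOF OF COROLLARY 3.5. We have $\beta_2=2\zeta(4)/(2\pi)^4=1/720$. Put $u=\sin^2(\theta/2)$. Repeated differentiation of $P_2=1/(4u)$ gives

$$P_4=\frac{1-\frac23u}{16u^2},\qquad P_8=\frac{1-\frac43u+\frac25u^2-\frac4{315}u^3}{256u^4}.$$

It follows that

$$P_4-\frac{P_8}{P_4}=\frac1{840}\Big(\frac{10}{2+\cos\theta}-1\Big).$$

The means of $(2+\cos\theta)^{-1}$ and $(2+\cos\theta)^{-2}$ over a period are $1/\sqrt3$ and $2/(3\sqrt3)$. This gives $\Gamma_2$.

The weights $q_i$ go back to Holladay (1957) and may be found as follows. For a natural cubic spline $s$, the integral equals the trapezoidal sum minus $(h^3/12)\sum s''(x_i)$. For $0<i<n$,

$$s''(x_{i-1})+4s''(x_i)+s''(x_{i+1})=6h^{-2}\{s(x_{i-1})-2s(x_i)+s(x_{i+1})\}.$$

Let $\tau=\sqrt3-2$ and $\tau_i=(\tau^i+\tau^{n-i})/(1+\tau^n)$. Multiply the $i$th relation by $(1-\tau_i)/6$ and sum over $i$. The left side becomes $\sum s''(x_i)$, and we obtain

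$$q_0=q_n=\frac{h(5+\tau_1)}{12},\qquad q_i=h\Big(1-\frac{\tau_i}2\Big)\quad(0<i<n).$$

These weights satisfy Assumptions 3 and 4, and they give $r_i=0$.

For equal or trapezoidal weights, $r_i=\tau_i/2$ when $0<i<n$. These indices contribute

$$\frac14\sum_{i\ge1}\tau^{2i}=\frac{2\sqrt3-3}{24}$$

at each end in the limit. In addition, $r_0^2=r_n^2$ tends to $(14-3\sqrt3)/24$ for equal weights and to $(2-\sqrt3)/6$ for trapezoidal weights. Adding these values and using the continuity of $f$ gives the stated constants $\kappa$. □

## 5. Concluding remarks

Theorems 3.3 and 3.4 say when a probability calculated for the kernel fit may be used for the spline fit, uniformly over all events. The boundary term in (1.4) reflects the fact that the kernel estimate does not reproduce constants exactly. The defect is small at each point, but it can be detected from the fitted values taken together.

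Our results concern a nonrandom $\lambda$. Theorem 3.2 applies conditionally to a random design independent of the errors, but an i.i.d. design does not satisfy Assumption 3, so Theorem 3.3 does not cover it. For nonnormal errors we have found when the distance vanishes, but not its limit when it does not vanish.
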